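# Sharp query exponents for the closed form bistochastic normalization of kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of an $N\times N$ kernel matrix $K$ must be read to compute a low rank approximation of its closed form bistochastic normalization $P$. Here $K$ is any positive semidefinite matrix with positive entries and unit diagonal, available only through its entries. For fixed $k\ge2$ and $0<\epsilon<1/2$, we ask for a trace norm error within $\epsilon\operatorname{tr}P$ of the best rank-$k$ error. Up to logarithmic factors, the worst case cost is $N^{4/3}$ entries, or $N^{2/3}$ columns if whole columns are read. The lower bounds hold for all adaptive randomized algorithms, even when $P$ is close to a projector of rank two. They imply that the pivoted Cholesky method of Vales and Giannakis needs rank $\Omega(N^{2/3})$ in the worst case, under any pivot rule based on kernel values. For the Gaussian kernel on high dimensional data it needs rank $\Omega(N^{1/4})$.

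## 1. Introduction

Spectral methods for clustering, manifold learning and dynamical systems usually rescale a kernel matrix before computing its eigenvectors. For large datasets, the aim is to find these eigenvectors while evaluating the kernel on few pairs of points.

Without rescaling, this problem is well understood. At fixed rank and accuracy, a positive semidefinite matrix can be approximated from a nearly linear number of entries [2, 6, 13]. Rescaling changes the problem, because the scaling factors depend on entries that have not been read.

Vales and Giannakis [14] approximate a bistochastic normalization $P$ by normalizing a rank-$r$ partial Cholesky factorization of $K$, at cost $O(Nr^2)$. Their error bounds depend on $N$ and on the smallest normalization constants. This leaves open whether a better analysis, pivot rule or algorithm could achieve nearly linear cost whenever $P$ is close to low rank.

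In this work we show that none can, and we find the optimal exponents. For kernel matrices with unit diagonal, at fixed rank $k\ge2$ and fixed additive accuracy $\epsilon<1/2$ in the sense of (1) below, the worst case costs are as follows. Tildes hide powers of $\log N$.

| Matrix | Entries of $K$ | Columns of $K$ |
|---|---|---|
| $K$ (known) | $O(N)$ | $O(1)$ |
| $P$ (this work) | $\tilde\Theta(N^{4/3})$ | $\tilde\Theta(N^{2/3})$ |

A method that reads whole columns therefore needs $\Omega(N^{5/3})$ kernel evaluations, which is polynomially more than necessary.

The rest of this section fixes the notation and the access model. Section 2 presents the algorithms and discusses earlier work, and Section 3 presents the lower bounds. Section 4 applies them to pivoted Cholesky methods and the Gaussian kernel, and Section 5 concludes. Appendix A collects sampling routines, and Appendix B contains the proofs.

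### 1.1. Normalized kernels

The following assumption is in force throughout.

**Assumption 1.1.** The matrix $K\in\mathbb R^{N\times N}$, $N\ge3$, is positive semidefinite, with $K_{ii}=1$ and $K_{ij}>0$ for all $i,j$.

It implies $K_{ij}\le1$, and it holds for the Gaussian, exponential and Matérn kernels. Every such matrix comes from a kernel of the class considered in [14]. To see this, take the kernel $\phi(s)^\top K\phi(t)$ on $\mathbb R$, where $\phi$ is a continuous path in the probability simplex that visits every vertex.

Define
$$d_i=\sum_jK_{ij},\qquad M_{ij}=\frac{K_{ij}}{d_i},\qquad q_j=\sum_iM_{ij},$$
and let $D=\operatorname{diag}(d)$ and $Q=\operatorname{diag}(q)$. The symmetric and bistochastic normalizations are
$$L=D^{-1/2}KD^{-1/2},\qquad P=D^{-1}KQ^{-1}KD^{-1}.$$
The second is the form used in [14] of a construction of Coifman and Hirn [7]. Both matrices are positive semidefinite with largest eigenvalue 1, and $P1_N=1_N$.

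We write $P=GG^\top$ with $G=MQ^{-1/2}$. The squared column norms of $G$ are $c_j=\sum_iM_{ij}^2/q_j$, and they sum to $\operatorname{tr}P$. Throughout, $h=N^{1/3}$.

### 1.2. Access and accuracy

An algorithm sees the data only by reading single entries or whole columns of $K$. It may be adaptive and randomized, and its budget must hold on every run.

We use $\|\cdot\|$ for the operator and Euclidean norms and $\|\cdot\|_*$ for the trace norm. For a positive semidefinite matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the best rank-$k$ error is $\tau_k(A)=\sum_{i>k}\lambda_i(A)$. We call $\hat A$ a *$(k,\epsilon)$-approximation* of $A$ if
$$\|A-\hat A\|_*\le\tau_k(A)+\epsilon\operatorname{tr}A.\tag{1}$$
Our algorithms achieve (1) with rank at most $k$, while our lower bounds allow outputs of any rank.

For $A=K$, the Nyström approximation from $O(k/\epsilon)$ uniformly sampled columns satisfies (1) with probability $9/10$. This is the column sampling theorem of [11] applied to $K^{1/2}$.

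## 2. Normalized kernel approximation

Both algorithms approximate $GG^\top$ by sampling columns of $G$, following [11]. The difficulty is that neither the entries of $G$ nor the weights $c_j$ can be read directly.

We first suppose that a bound $T\ge\operatorname{tr}P$ is given, and remove this requirement in Section 2.3. Such a bound limits how many normalization constants can be small.

**Lemma 2.1.** *Let $\operatorname{tr}P\le T$ and $\rho_j=\sum_i\min(M_{ij},1/N)$. Then*
$$\sum_i\frac1{d_i^2}\le T,\qquad \min_j q_j\ge N^{-1/2},\qquad\sum_j\frac1{q_j}\le\sum_j\frac1{\rho_j}\le3TN^{4/3}.$$

The lemma explains the exponent $4/3$. We have $G_{ij}^2\le d_i^{-2}q_j^{-1}$, and the right side sums to at most $3T^2N^{4/3}$ over all pairs $(i,j)$.

### 2.1. Column access

About $h^2$ random columns suffice to estimate every row sum larger than $h$. By Lemma 2.1 only $O(Th^2)$ rows remain, and we read them in full. This gives upper bounds on the weights $c_j$ with total $O(Th^2)$.

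**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Given $T\ge1$ and $0<\delta<1$, an algorithm reads at most $N^{2/3}(2T\delta^{-1}\log N)^C$ columns of $K$. If $\operatorname{tr}P\le T$, then with probability at least $9/10$ it returns a positive semidefinite matrix $B$ with $\|P-B\|\le\delta$.*

### 2.2. Entry access

With single entries, estimating every row sum by uniform sampling is too expensive. The standard stopping rule uses about $N/d_i$ samples for row $i$. For $K=(1-N^{-1/2})I+N^{-1/2}1_N1_N^\top$ this totals about $N^{3/2}$, although $\operatorname{tr}P\le2$.

Algorithm 1 instead computes crude one-sided bounds on all normalization constants. It estimates a constant accurately only when a rejection sampler asks for it. The steps are specified in Appendix B.3.

> **Algorithm 1. Approximation of $P$ from entries of $K$**
>
> 1. Sample rows with probability proportional to $1/d_i$, and use them to locate the large values of $q_j$.
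> 2. Compute upper bounds $a_i$ on $1/d_i$ for which $\sum_i a_i^2$ is small.
> 3. Compute lower bounds $b_j$ on $q_j$ for which $\sum_j1/b_j$ is about $N^{4/3}$.
> 4. Set up accurate estimates $\tilde d_i$ and $\tilde q_j$, to be evaluated on demand.
> 5. Propose pairs $(i,j)$ at a rate proportional to $a_i^2/b_j$. Keep a pair if it passes three successive tests, with probabilities $K_{ij}^2$, $(a_i\tilde d_i)^{-2}$ and $b_j/\tilde q_j$.
> 6. For each surviving pair, estimate the direction of column $j$ of $G$. Return a scaled sum of the projectors onto these directions.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Given $T\ge1$ and $0<\delta<1$, Algorithm 1 reads at most $N^{4/3}(2T\delta^{-1}\log N)^C$ entries of $K$. If $\operatorname{tr}P\le T$, then with probability at least $9/10$ it returns a positive semidefinite matrix $B$, in factored form, with $\|P-B\|\le\delta$.*

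### 2.3. Trace norm approximation

**Corollary 2.4.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $0<\epsilon<1$, a $(k,\epsilon)$-approximation of $P$ of rank at most $k$ can be computed with probability at least $9/10$ from*
$$N^{4/3}(2k\epsilon^{-1}\log N)^C\ \text{ entries,}\qquad\text{or from}\qquad N^{2/3}(2k\epsilon^{-1}\log N)^C\ \text{ columns.}$$
*No assumption beyond Assumption 1.1 is needed.*

**Remark 2.5.**

1. The bounds do not depend on the smallest $d_i$, $q_j$ or $K_{ij}$. We have not optimized the dependence on $k$ and $\epsilon$, and we make no claim of practical efficiency.
2. For comparison, the same task for $L$ takes only $N(2k\epsilon^{-1}\log N)^C$ entries. This follows from standard tools (Appendix B.4).

### 2.4. Related approximation strategies

Normalizing a Nyström approximation by its own row sums goes back to [10]. These row sums can be negative [15], and the bounds of [14, Section 3] require a rank large enough to prevent this. Our estimates of $d_i$ and $q_j$ are positive by construction.

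Sublinear algorithms for positive semidefinite matrices [2, 6, 13], including the recent length-squared sampler of [5], read entries of the matrix being approximated. They do not apply directly to $P$. Our bound $G_{ij}^2\le d_i^{-2}q_j^{-1}$ plays the role that $A_{ij}^2\le A_{ii}A_{jj}$ plays in that literature, except that its factors must themselves be estimated.

Other methods assume stronger access. The kernel graph algorithms of [3] use a density estimation data structure and a lower bound on the kernel values. The nuclear norm sparsifiers of [12] use an oracle that supplies the degrees.

Known lower bounds include about $k/\epsilon$ columns for Nyström approximation of $K$ [6], and bounds linear in $N$ for kernel ridge regression and kernel $k$-means [9]. Hiding a block of duplicated points is a standard device [1, 13], and we use it too. The new feature of our construction is that the normalization amplifies a block of only $N^{1/3}$ points into an eigenvalue near 1, while the trace stays bounded. We know of no earlier superlinear lower bound, or subquadratic worst case upper bound, for problem (1) with $A=P$.

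## 3. Lower bounds

We first show that the exponents of Section 2 are optimal. We then show that the additive term in (1) cannot be dropped.

### 3.1. Additive error

Fix $0<\gamma\le1/10$ and let $N$ be large. Set
$$\alpha=\frac{\gamma^2}{h^2},\qquad\beta=\frac1h,\qquad\sigma=\frac1{\gamma^3h},\qquad n=\lfloor\gamma^6h^2\rfloor,\qquad m=\lfloor\gamma h\rfloor.$$
Split the indices into sets $\mathsf X,\mathsf Y,\mathsf Z$ with $|\mathsf X|=n$ and $|\mathsf Y|=\lfloor\gamma N\rfloor$. For orthonormal vectors $f,f',e_1,\dots,e_N$, let $K^0$ be the Gram matrix of the unit vectors
$$u_i=\begin{cases}\alpha f+\sqrt\sigma\,f'+\sqrt{1-\alpha^2-\sigma}\;e_i,&i\in\mathsf X,\\ \beta f+\sqrt{1-\beta^2}\;e_i,&i\in\mathsf Y,\\ f,&i\in\mathsf Z.\end{cases}$$

Choose an index $x\in\mathsf X$ and an $m$-element set $\mathsf S\subset\mathsf Y$ uniformly and independently. Let $K^1$ be the Gram matrix obtained on replacing $e_i$ by $e_x$ for every $i\in\mathsf S$. Both matrices satisfy Assumption 1.1. Denote their bistochastic normalizations by $P^0$ and $P^1$.

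One step of the Markov chain $P$ consists of a step of $M$ followed by a reversed step of $M$. In $K^1$, the point $x$ sends most of its mass to $\mathsf S$, and $\mathsf S$ receives little mass from elsewhere. The reversed step therefore returns to $x$, which becomes an almost isolated state.

**Theorem 3.1.** *For fixed $0<\gamma\le1/10$ and all sufficiently large $N$, every realization satisfies*
$$\operatorname{tr}P^0\le1+4\gamma,\qquad\lambda_2(P^1)\ge1-3\gamma,\qquad\tau_2(P^1)\le4\gamma.\tag{2}$$
*Suppose an algorithm reads at most $\gamma^8N^{4/3}$ single entries and at most $\gamma^8N^{2/3}$ columns. Run it on $K^0$ and $K^1$ with the same random bits. With probability at least $1-\gamma$ over these bits and $(x,\mathsf S)$, the two outputs coincide and, if the output is an $N\times N$ matrix $\hat P$,*
$$\|P^1-\hat P\|_*\ge1-4\gamma.$$

**Corollary 3.2.** *For each $0<\epsilon<1/2$ there is $c>0$ such that the following holds for all large $N$. No algorithm that reads at most $cN^{4/3}$ single entries and at most $cN^{2/3}$ columns can perform either of these tasks for every $K$ with $\operatorname{tr}P\le3$:*

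1. *for a given $k\ge2$, return a $(k,\epsilon)$-approximation of $P$ with probability at least $1/10$;*
2. *estimate $\lambda_2(P)$ to within $1/4$ with probability at least $2/3$.*

**Remark 3.3.**

1. Together with Corollary 2.4, this proves the second row of the table in Section 1. By Theorems 2.2 and 2.3, the same exponents are optimal for the eigenvalue estimation task.
2. The restriction $k\ge2$ is necessary, and so is $\epsilon<1/2$ when $k=2$. The matrix $1_N1_N^\top/N$ requires no queries. It is an optimal rank one approximation of $P$, and it is a $(2,1/2)$-approximation because $\lambda_2(P)\le\frac12\operatorname{tr}P$.

### 3.2. Relative error

The error bounds of [14] are stated in terms of the trailing eigenvalues of $K$. No algorithm with $o(N^2)$ queries can guarantee an error proportional to the trailing eigenvalues of $P$ instead.

**Proposition 3.4.** *Let $N\ge6$ be even, and let $\Gamma$ be any finite factor, possibly depending on $N$. An algorithm that returns $\hat P$ with $\|P-\hat P\|_*\le\Gamma\tau_2(P)$ with probability at least $3/4$ for every $K$ must read at least $\frac34\binom{N/2}2-1$ entries. This remains true if all entries of $K$ are known to be at least $1/3$.*

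## 4. Application

With rank parameter $r$, Algorithm 1 of [14] reads only the diagonal of $K$ and entries in at most $r$ columns. By Corollary 3.2, it needs $r=\Omega(N^{2/3})$ to guarantee (1) for $k\ge2$ and fixed $\epsilon<1/2$. This holds for every pivot rule based on the values read, and for every way of processing the selected columns. At that rank, the operation count $Nr^2$ is of order at least $N^{7/3}$.

The experiments in [14] use a Gaussian kernel. A polynomial lower bound holds for this kernel as well. Keep $\beta$, $m$ and $|\mathsf Y|$ as above, and set
$$\alpha=\gamma^3N^{-3/4},\qquad\sigma=0,\qquad n=\lfloor\gamma^4N^{1/4}\rfloor.$$
Define points of $\mathbb R^N$ by
$$u_i=\sqrt{\log(1/\alpha)}\,e_i\quad(i\in\mathsf X),\qquad u_i=\sqrt{\log(1/\beta)}\,e_i\quad(i\in\mathsf Y),\qquad u_i=0\quad(i\in\mathsf Z).$$
Let $K^0_{ij}=\exp(-\|u_i-u_j\|^2)$. As before, form $K^1$ by replacing $e_i$ with $e_x$ for $i\in\mathsf S$.

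**Theorem 4.1.** *For fixed $0<\gamma\le1/10$ and all sufficiently large $N$, these Gaussian kernel matrices satisfy (2). The remaining conclusions of Theorem 3.1 hold for every algorithm that reads at most $\gamma^6N^{1/4}$ columns and no other entries.*

**Remark 4.2.**

1. In both constructions, a single pivot in $\mathsf Z$ approximates $K^1$ with relative trace error at most $2\gamma$. A small relative trace error for $K$ therefore does not certify the accuracy of the normalized approximation.
2. These are worst case statements, for high dimensional data with very uneven row sums. They do not contradict the Kuramoto–Sivashinsky experiments of [14]. They also do not cover methods that inspect the coordinates of the data.

## 5. Conclusion

For kernel matrices with unit diagonal, at fixed rank $k\ge2$ and additive accuracy $\epsilon<1/2$, the closed form bistochastic normalization costs $\tilde\Theta(N^{4/3})$ entries or $\tilde\Theta(N^{2/3})$ columns. In entry queries it is polynomially harder than both the kernel matrix and its symmetric normalization.

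We have not determined the optimal dependence on $k$ and $\epsilon$, or the optimal exponents for the Gaussian kernel alone.

## Appendix A. Sampling routines

Fix $0<\eta\le1/10$. We write $a=e^{\pm\eta}b$ for $e^{-\eta}b\le a\le e^\eta b$. The first routine is the stopping rule of Dagum, Karp, Luby and Ross.

**Lemma A.1 ([8, Stopping Rule Theorem]).** *For $0<p<1$ there is an explicit $\Lambda=O(\eta^{-2}\log(2/p))$ with the following property. Draw independent copies of a random variable in $[0,1]$ with mean $\mu>0$ until their sum reaches $\Lambda$. If $t$ copies are drawn, then $\Lambda/t=e^{\pm\eta}\mu$ with probability at least $1-p$.*

We refer to one use of this rule as a *call*. A successful call draws at most $2\Lambda/\mu$ samples, and their sum is at most $\Lambda+1$.

Now let $\xi\ge0$ have mean $\mu>0$ and finite relative second moment $V=\mathbb E\xi^2/\mu^2$. Put $\varphi(s)=\mathbb E\min(\xi,s)$ for $s>0$. By Cauchy–Schwarz,
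$$\mu^2\le\mathbb E\frac{\xi s}{\xi+s}\cdot\mathbb E\frac{\xi(\xi+s)}s\le\varphi(s)\Big(\mu+\frac{\mathbb E\xi^2}s\Big).$$
Hence
$$\frac1\mu\le\frac1{\varphi(s)}\le\frac1\mu+\frac Vs.\tag{3}$$

The second routine estimates $1/\mu$ from above without knowing $\mu$ or $V$.

**Lemma A.2.** *Given $\theta>0$, put $R=V+\theta/\mu^2$. There is a procedure which, as long as its calls succeed, makes $O(\log 2R)$ calls, draws $O(\Lambda R\log 2R)$ copies of $\xi$, and returns $y$ with*
$$1/\mu\le y\le e^{2\eta}/\mu+2\sqrt{V/\theta}.$$

*Proof.* Start at $s=\sqrt\theta/2$ and double $s$ repeatedly. At each level, a call on $\min(\xi/s,1)$ gives $\hat\varphi(s)=e^{\pm\eta}\varphi(s)$. Stop at the first $s$ with $s\hat\varphi(s)\ge\theta$, and return $y=e^\eta/\hat\varphi(s)$.

The procedure does not stop at the first level, because $\varphi(s)\le s$. Since $\varphi(s)\le2\varphi(s/2)$, the final level satisfies
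$$e^{-\eta}\theta\le s\varphi(s)\le4e^\eta\theta\le5\theta.$$
Put $F=1/\varphi(s)$. By (3), $F\le1/\mu+e^\eta V/(\theta F)$, and therefore
$$1/\mu\le F\le1/\mu+\sqrt{e^\eta V/\theta}.$$
The bounds on $y$ follow from $F\le y\le e^{2\eta}F$.

For the cost, $s/\varphi(s)\le5\theta F^2\le12R$. The ratio $s/\varphi(s)$ is nondecreasing by concavity, so every level draws at most $24\Lambda R$ samples. Finally $s^2\le60\theta R$, so there are $O(\log2R)$ levels. ∎

The third routine is length-squared sampling [11], in Poisson form. Let $g_j$ be vectors, let $\nu_j\ge\|g_j\|^2$ be positive, and let $n_j$ be independent Poisson variables with means $\zeta\nu_j$. By independence,
$$\mathbb E\Big\|\sum_j\Big(\frac{n_j}{\zeta\nu_j}-1\Big)g_jg_j^\top\Big\|_F^2=\sum_j\frac{\|g_j\|^4}{\zeta\nu_j}\le\frac1\zeta\sum_j\|g_j\|^2.\tag{4}$$

## Appendix B. Proofs

In Sections B.2–B.4 we take $\eta=\delta/(10^4T)$. We write $a\lesssim b$ if $a\le(T\eta^{-1}\log N)^Cb$ for an absolute constant $C$. An algorithm that reaches its budget, or meets an undefined step, stops and returns zero.

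### B.1. Normalization constants

**Proof of Lemma 2.1.** The diagonal entries of $G$ give
$$\sum_j\frac1{d_j^2q_j}\le T.\tag{5}$$
By the weighted arithmetic-geometric mean inequality and the symmetry of $K$,
$$\sum_j\frac{q_j}{d_j^2}=\sum_{i,j}\frac{K_{ij}}{d_id_j^2}\le\sum_{i,j}K_{ij}\Big(\frac1{3d_i^3}+\frac2{3d_j^3}\Big)=\sum_j\frac1{d_j^2}.$$
Cauchy–Schwarz and (5) now give $(\sum_jd_j^{-2})^2\le T\sum_jd_j^{-2}$, which is the first claim.

The second claim follows by multiplying $q_j\ge1/d_j$ and $q_j\ge d_j/N$.

For the third, clearly $\rho_j\le q_j$. Apply (3) with $s=1$ to $\xi=NM_{ij}$, where $i$ is uniform. This variable has mean $q_j$ and relative second moment $Nc_j/q_j$, so
$$1/\rho_j\le(1+Nc_j)/q_j.$$
The indices with $q_j\ge1/h$ therefore contribute at most $Nh(1+T)$. For the others, use $\rho_j\ge d_j/N$, Cauchy–Schwarz and (5):
$$\sum_{q_j<1/h}\frac1{\rho_j}\le N\sum_{q_j<1/h}\frac1{d_j}\le N\sqrt T\Big(\sum_{q_j<1/h}q_j\Big)^{1/2}\le Nh\sqrt T.$$
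The total is at most $3TNh$, since $T\ge1$. ∎

### B.2. Column access

We begin with an estimate used by both algorithms. Suppose that $\tilde d_i=e^{\pm\eta}d_i$ and $\tilde q_j=e^{\pm2\eta}q_j$ for all $i,j$, and define
$$g_j=\big(K_{ij}\,\tilde d_i^{-1}\tilde q_j^{-1/2}\big)_{i=1}^N.$$
Then $\|g_j\|^2\le2c_j$, and $\sum_jg_jg_j^\top=e^{\pm4\eta}P$ entrywise. The difference from $P$ is bounded entrywise in absolute value by $5\eta P$, so its operator norm is at most $5\eta$.

Take $\zeta=T/\eta^2$ in (4). By Markov's inequality, with probability at least $0.99$,
$$\Big\|P-\sum_j\frac{n_j}{\zeta\nu_j}g_jg_j^\top\Big\|\le20\eta.\tag{6}$$

**Proof of Theorem 2.2.** Read $O(\eta^{-2}h^2\log N)$ independent uniform columns, and let $\hat d_i$ be $N$ times the sample mean of row $i$. By the Chernoff bound, with probability at least $0.99$,
$$|\hat d_i-d_i|\le\tfrac\eta2\max(d_i,h)\qquad\text{for all }i.$$

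Let $\mathsf H=\{i:\hat d_i\le2h\}$. Every $i\in\mathsf H$ has $d_i\le3h$, so $|\mathsf H|\le9Th^2$ by Lemma 2.1. Read these columns and set $\tilde d_i=d_i$ on $\mathsf H$. Every other index has $d_i\ge h$, so $\tilde d_i=\hat d_i$ satisfies $\tilde d_i=e^{\pm\eta}d_i$.

Since $c_j\le\max_iM_{ij}$, the known numbers
$$\nu_j=2\Big(\frac1h+\sum_{i\in\mathsf H}M_{ij}\Big)$$
satisfy $\nu_j\ge2c_j$ and $\sum_j\nu_j\le20Th^2$. Reading column $j$ determines $\tilde q_j=\sum_iK_{ij}/\tilde d_i$, and hence $g_j$.

Return the sum in (6). With probability at least $0.99$, it involves at most $2000\zeta Th^2\lesssim h^2$ columns. ∎

### B.3. Entry access

**Proof of Theorem 2.3.** The budget is $\lesssim Nh=h^4$. Put $W=\sum_i1/d_i$, so that $W\le\sqrt{NT}$ by Lemma 2.1.

Let $\tilde d_i$ be $N$ times the result of a call on $K_{il}$, with $l$ uniform. If the call succeeds, then $\tilde d_i=e^{\pm\eta}d_i$ and its evaluation costs $\lesssim N/d_i$ entries. We fix the random bits for every $\tilde d_i$, and for every $\tilde q_j$ in Step 4, in advance. These numbers are then defined for all indices, but they are evaluated only when needed.

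Until a call fails, the procedure below involves at most $(NT/\eta)^{C'}$ calls, counting unevaluated ones, where $C'$ is absolute. Take $p=0.01(NT/\eta)^{-C'}$ in Lemma A.1. Then $\Lambda\lesssim1$, and all calls succeed with probability at least $0.99$. This union bound allows calls to share samples. We analyze each step given the success of the earlier ones.

*Step 1: large values of $q_j$.* In one *round*, pick $i$ uniformly. Then pick uniform indices $l$, accepting each with probability $K_{il}$, until one is accepted. The round is *successful* if the accepted index is $i$.

A round succeeds with index $i$ with probability $1/(Nd_i)$. Hence it succeeds with probability $W/N$, and successful rounds produce independent indices with law $1/(Wd_i)$. Each pick of $l$ produces a success with probability $1/N$, so one success costs $N$ entries in expectation.

Generate $\lceil4\Lambda h\rceil$ successes. A call on the success indicators estimates $W/N$. For each $j$, make a call on $(K_{ij}+1/h)/2$, with $i$ running through the generated indices. Its mean is $(q_j/W+1/h)/2\ge1/(2h)$, so there are enough indices. Multiplying the estimates gives
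$$\omega_j=e^{\pm2\eta}(q_j+W/h)\qquad\text{for all }j,$$
at expected cost $\lesssim Nh$.

*Step 2: upper bounds on $1/d_i$.* Define the distribution
$$\pi_l=\frac1{2N}+\frac{\omega_l}{2\sum_j\omega_j}.$$
Since $\sum_jq_j=N$ and $1+W/h\le2h\sqrt T$, we have $\pi_l\ge q_l/(6Nh\sqrt T)$. For $l\sim\pi$, the variable $\xi_i=K_{il}/\pi_l$ has mean $d_i$ and relative second moment
$$V_i=\sum_l\frac{M_{il}^2}{\pi_l}\le\min\Big(\frac{2N}{d_i},\;6Nh\sqrt T\,P_{ii}\Big).\tag{7}$$
In particular, $\sum_iV_i\le\bar V:=6NhT^{3/2}$.

Apply Lemma A.2 to each $\xi_i$ with $\theta=Nh$, and let $a_i$ be twice the output. By Lemma 2.1, the cost is $\lesssim\sum_i(V_i+Nh/d_i^2)\lesssim Nh$. Moreover $a_i\ge2/d_i\ge1/\tilde d_i$, and (7) gives
$$a_i^2\lesssim\frac1{d_i^2}+\min\Big(\frac1{hd_i},P_{ii}\Big).$$
Consequently $\sum_ia_i^2\lesssim1$ and $\bar a:=\sum_ia_i\lesssim\sqrt N$.

Call $i$ *heavy* if $a_i\ge1/h$, and *light* otherwise. Evaluate $\tilde d_i$ now for all heavy $i$. This costs $\lesssim\sum_{\text{heavy}}Na_i\le Nh\sum_ia_i^2\lesssim Nh$. A light index has $d_i>h$, so
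$$a_i^2\lesssim\frac1{hd_i}\qquad(i\text{ light}).\tag{8}$$

*Step 3: lower bounds on $q_j$.* Draw $\lceil4\Lambda\sqrt N\rceil$ uniform indices $i$ and evaluate their $\tilde d_i$. The expected cost is $\lesssim\sqrt N\,W\lesssim N$. For each $j$, use these indices in a call on
$$\tfrac12\big[\min(NK_{ij}/\tilde d_i,1)+N^{-1/2}\big].$$
The mean is at least $1/(2\sqrt N)$, so there are enough indices. Doubling the result gives $\hat\rho_j=e^{\pm2\eta}(\rho_j+N^{-1/2})$. By Lemma 2.1, these calls cost $\lesssim\sum_j1/\rho_j\lesssim Nh$ in total.

Set
$$b_j=\frac16\Big(\hat\rho_j+\frac{\omega_j}{h^2\sqrt T}\Big).$$
We have $\rho_j\le q_j$ and $W/(h^3\sqrt T)\le N^{-1/2}\le q_j$. Each term in the parentheses is therefore at most $2e^{2\eta}q_j$. Since $e^{4\eta}<3/2$, we obtain
$$b_j\le e^{-2\eta}q_j,\qquad\frac1{b_j}\lesssim\min\Big(\frac1{\rho_j},\ \sqrt N,\ \frac{h^2}{q_j}\Big).\tag{9}$$

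*Step 4: accurate values of $q_j$.* Draw $i$ with probability $a_i/\bar a$. With probability $K_{ij}$ set $\xi=1/(a_i\tilde d_i)$, and otherwise set $\xi=0$. This variable lies in $[0,1]$ and has mean $e^{\pm\eta}q_j/\bar a$. Let $\tilde q_j$ be $\bar a$ times the result of a call on it. Then $\tilde q_j=e^{\pm2\eta}q_j$, so $\tilde q_j\ge b_j$.

The call draws $\lesssim\sqrt N/q_j$ samples. A sample needs a new evaluation of $\tilde d_i$ only if $i$ is light and $\xi\ne0$. That evaluation costs $\lesssim N/\tilde d_i=Na_i\xi\le h^2\xi$. The samples sum to at most $\Lambda+1$, so the cost of evaluating $\tilde q_j$ is
$$\lesssim\sqrt N/q_j+h^2.\tag{10}$$

*Step 5: rejection sampling.* Condition on everything defined so far. Propose each pair $(i,j)$ an independent Poisson number of times, with mean $\zeta a_i^2/b_j$. Subject each proposal to independent tests with success probabilities
$$K_{ij}^2,\qquad(a_i\tilde d_i)^{-2},\qquad b_j/\tilde q_j,$$
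in this order, and discard it at the first failure. By Poisson thinning, the numbers $n_j$ of survivors in column $j$ are independent Poisson variables with means $\zeta\|g_j\|^2$.

By (9) and Lemma 2.1, the first test has expected cost
$$\zeta\sum_ia_i^2\sum_j\frac1{b_j}\lesssim Nh.$$
The second test is free for heavy rows. By (8) and (9), its expected cost is
$$\lesssim\sum_{i\text{ light}}\sum_j\frac{a_i^2K_{ij}^2}{b_j}\,\frac N{d_i}\lesssim h^2\sum_{i,j}\frac{M_{ij}^2}{b_j}=h^2\sum_j\frac{c_jq_j}{b_j}\lesssim h^4.$$
By (9) and (10), the third test has expected cost
$$\lesssim\sum_j\frac{c_jq_j}{b_j}\Big(\frac{\sqrt N}{q_j}+h^2\Big)\lesssim\sum_jc_j(N+h^4)\lesssim h^4.$$

Put $z_j=g_j/\|g_j\|$. Apply (6) with $\nu_j=\|g_j\|^2$, and apply Markov's inequality to $\sum_jn_j$. With probability at least $0.98$,
$$\Big\|P-\frac1\zeta\sum_jn_jz_jz_j^\top\Big\|\le20\eta,\qquad\sum_jn_j\le200\zeta T.\tag{11}$$
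If the second inequality fails, return zero.

*Step 6: directions of the sampled columns.* Fix $j$ with $n_j>0$ and read column $j$ of $K$. Let $v_i=K_{ij}/d_i$, so that $1/N\le\|v\|\le\sqrt N$.

For $s=\sqrt N,\sqrt N/2,\dots$, apply Lemma A.2 to every $\xi_i$ from Step 2 with
$$\theta_i=\frac{\bar VK_{ij}^2}{\eta^2s^2}.$$
Denote the outputs by $y_i$ and set $\hat v_i=K_{ij}y_i$. Lemma A.2 and $\sum_iV_i\le\bar V$ give
$$\|\hat v\|\ge\|v\|,\qquad\|\hat v-v\|\le3\eta\|v\|+2\eta s.$$
Stop at the first $s$ with $\|\hat v\|\ge s$.

Every value of $s$ used is at least $\|v\|/2$. There are thus $O(\log N)$ values, and each costs
$$\lesssim\sum_i\Big(V_i+\frac{\theta_i}{d_i^2}\Big)\le\bar V+\frac{4\bar V}{\eta^2}\lesssim Nh.$$
At the final value, $s\le(1+3\eta)\|v\|+2\eta s$. Hence $s\le2\|v\|$ and $\|\hat v-v\|\le7\eta\|v\|$.

The vector $\tilde q_j^{1/2}g_j$ is within $2\eta\|v\|$ of $v$. Normalizing a vector at most doubles its relative error, so $\hat z_j=\hat v/\|\hat v\|$ satisfies $\|\hat z_j-z_j\|\le18\eta$. By (11), this step is performed $\lesssim1$ times.

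Return $B=\zeta^{-1}\sum_jn_j\hat z_j\hat z_j^\top$. By (11),
$$\|P-B\|\le20\eta+200T\cdot36\eta\le\delta.$$

Steps 1, 3 and 5 each exceed 100 times their expected cost with probability at most $0.01$. Adding the failure probabilities of the calls and of (11), the total is less than $1/10$. ∎

### B.4. Trace norm approximation

**Proof of Corollary 2.4.** Run either algorithm with $T=3k/\epsilon$ and $\delta=\epsilon/(4k)$. We may assume $k\le N$. If $\|B\|>2$, return zero. Otherwise return $\Pi B\Pi$, where $\Pi$ projects onto $k$ leading eigenvectors of $B$.

If $\operatorname{tr}P>T$, the error is always at most
$$\operatorname{tr}P+2k\le\tau_k(P)+3k\le\tau_k(P)+\epsilon\operatorname{tr}P.$$

If $\operatorname{tr}P\le T$, then $\|P-B\|\le\delta$ with probability at least $9/10$, and in that case $\|B\|\le2$. Put $\Pi'=I-\Pi$. Since $B$ commutes with $\Pi$,
$$P-\Pi B\Pi=\Pi'P\Pi'+\Pi(P-B)+\Pi'(P-B)\Pi.$$
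Each of the last two terms has trace norm at most $k\delta$. By Weyl's inequality,
$$\operatorname{tr}(\Pi P)\ge\operatorname{tr}(\Pi B)-k\delta\ge\sum_{i\le k}\lambda_i(P)-2k\delta,$$
so the first term has trace norm at most $\tau_k(P)+2k\delta$. The total error is at most $\tau_k(P)+\epsilon$. This proves (1), because $\operatorname{tr}P\ge1$. ∎

**Proof of Remark 2.5(2).** The preceding reduction applies equally to $L$, so assume $\operatorname{tr}L=\sum_i1/d_i\le T$. Evaluating all $\tilde d_i$ then costs $\lesssim N$.

The positive semidefinite matrix $L'=\tilde D^{-1/2}K\tilde D^{-1/2}$ satisfies $\|L-L'\|\le2\eta$. Its $j$th column has squared norm at most $\|L'\|L'_{jj}\le2/\tilde d_j$. By (4), a sample of $\lesssim1$ columns gives a positive semidefinite $B'$ with $\|L'^2-B'\|\le\eta^2$, with probability at least $0.98$.

For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ [4, Theorem X.1.1]. Hence $\|L-B'^{1/2}\|\le3\eta\le\delta$. ∎

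### B.5. Lower bounds

**Proof of Theorems 3.1 and 4.1.** We treat the Gram construction of Section 3 and the Gaussian construction of Section 4 together. All limits are taken as $N\to\infty$ with $\gamma$ fixed. Put $\bar\gamma=1-\gamma$ and $\Delta=\alpha N$.

*Entries.* Let $v_i$ equal $\alpha$, $\beta$ and $1$ on $\mathsf X$, $\mathsf Y$ and $\mathsf Z$ respectively. In both constructions,
$$K^0_{ij}=v_iv_j+\sigma\mathbf 1\{i,j\in\mathsf X\}\qquad(i\ne j).$$
The matrix $K^1$ differs from $K^0$ in two places. Its entries on $\mathsf S\times\mathsf S$ equal 1, and its entries between $x$ and $\mathsf S$ equal a common value $w$.

In the Gram construction, $w\to1$. In the Gaussian construction,
$$w=\alpha\beta\exp\Big(2\sqrt{\log(1/\alpha)\log(1/\beta)}\Big).$$
The exponent here equals
$$\sqrt{\log^2N+4\log N\log(1/\gamma)}=\log N+2\log(1/\gamma)+o(1),$$
so $w\sim\Delta\beta/\gamma^2$. In both cases $mw\sim\Delta/\gamma$.

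*Normalization constants.* For both $K^0$ and $K^1$,
$$d_i\sim\bar\gamma N\ \text{ on }\mathsf Z,\qquad d_i\sim\bar\gamma h^2\ \text{ on }\mathsf Y,\qquad d_i\sim\kappa\Delta\ \text{ on }\mathsf X,$$
except that $d_x\sim(\kappa+1/\gamma)\Delta$ for $K^1$. Here $\kappa=1$ in the Gram construction, where $n\sigma\sim\gamma\Delta$, and $\kappa=\bar\gamma$ in the Gaussian one. For $K^1$ it follows that
$$\frac{mw}{d_x}\to\psi:=\frac1{1+\kappa\gamma}\ge1-\gamma.$$

Next consider $q_j$ for $j\in\mathsf Y$. The rows in $\mathsf Z$ contribute $(1+o(1))\beta$. The entries equal to $\beta^2$ in rows of $\mathsf Y$ contribute $(\gamma/\bar\gamma+o(1))\beta$. The diagonal entry and the unmodified entries in rows of $\mathsf X$ contribute $o(\beta)$. Thus $q_j\sim\beta/\bar\gamma$ for every unmodified column in $\mathsf Y$.

For $K^1$ and $j\in\mathsf S$, the rows in $\mathsf S$ add $(\gamma/\bar\gamma+o(1))\beta$, and row $x$ adds $w/d_x$. Therefore
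$$mq_j\to\psi+\chi,\qquad\chi:=\gamma(1+\gamma)/\bar\gamma\le1.3\gamma.$$
Summing $M_{xj}^2/q_j$ over $j\in\mathsf S$ gives
$$P^1_{xx}\ge\frac{\psi^2}{\psi+\chi}-o(1)\ge\psi-\chi-o(1)\ge1-2.3\gamma-o(1).\tag{12}$$

*The rest of the trace.* We bound $\sum_{i,j}M_{ij}^2/q_j$, omitting row $x$ in the case of $K^1$. Since $\sum_iM_{ij}=q_j$, any group of terms in column $j$ sums to at most the largest $M_{ij}$ in that group. Every term belongs to one of the following five classes.

1. *Entries with $K_{ij}=v_iv_j$.* Since $d_i\ge v_i|\mathsf Z|$, these have $M_{ij}\le v_j/|\mathsf Z|$. They contribute at most $\sum_jv_j/|\mathsf Z|=1+o(1)$.
2. *Modified entries in rows of $\mathsf S$.* These lie in $m+1$ columns and have $M_{ij}=O(h^{-2})$. They contribute $o(1)$.
3. *Diagonal entries in $\mathsf Y$.* These contribute at most $(1+o(1))\,\gamma N(\bar\gamma h^2)^{-2}\,\bar\gamma h=\gamma/\bar\gamma+o(1)$.
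4. *Off-diagonal entries in $\mathsf X\times\mathsf X$ in the Gram construction.* These contribute at most $(1+o(1))n\sigma/\Delta=\gamma+o(1)$.
5. *Diagonal entries in $\mathsf X$.* In the Gram construction, $q_j\ge(1-o(1))n\sigma/\Delta=\gamma-o(1)$ and $n\sim\gamma^2\Delta^2$, so they contribute at most $\gamma+o(1)$. In the Gaussian construction, $q_j\ge1/d_j$ and $n\sim\gamma\Delta$, so they contribute at most $\gamma/\bar\gamma+o(1)$.

In both constructions, therefore,
$$\max\big(\operatorname{tr}P^0,\ \operatorname{tr}P^1-P^1_{xx}\big)\le1+3.2\gamma+o(1).\tag{13}$$

The matrix $P^1-1_N1_N^\top/N$ is positive semidefinite with norm $\lambda_2(P^1)$. Hence $\lambda_2(P^1)\ge P^1_{xx}-1/N$. Combining this with (12), (13) and $\tau_2(P^1)=\operatorname{tr}P^1-1-\lambda_2(P^1)$ proves (2).

*Queries.* Fix the random bits of the algorithm and run it on $K^0$. Its queries do not depend on $(x,\mathsf S)$. The run on $K^1$ is identical unless one of these queries contains a modified entry.

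In the Gram construction, a fixed entry is modified with probability at most
$$\max\Big(\frac m{n|\mathsf Y|},\frac{m^2}{|\mathsf Y|^2}\Big)\sim\gamma^{-6}N^{-4/3}.$$
A fixed column contains a modified entry with probability at most $\max(1/n,m/|\mathsf Y|)$. This is asymptotic to $\gamma^{-6}N^{-2/3}$ in the Gram construction and to $\gamma^{-4}N^{-1/4}$ in the Gaussian one. Under either stated budget, the two runs differ with probability at most $2\gamma^2+o(1)$.

*Error.* Let $\hat P$ be the output on $K^0$. If $\|\hat P\|_*>4$, then $\|P^1-\hat P\|_*>1$, because $\operatorname{tr}P^1\le2+4\gamma<3$.

Otherwise $\sum_i|\hat P_{ii}|\le4$, so at most $4/\gamma$ diagonal entries exceed $\gamma$. The index $x$ is among them with probability at most $4/(\gamma n)=o(1)$. When it is not, (12) gives
$$\|P^1-\hat P\|_*\ge P^1_{xx}-\gamma\ge1-4\gamma.$$
The exceptional probabilities sum to less than $\gamma$ for large $N$. ∎

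**Proof of Corollary 3.2.** For the first task take $\gamma=(1-2\epsilon)/11$. By (2),
$$\tau_k(P^1)+\epsilon\operatorname{tr}P^1\le2\epsilon+6\gamma<1-4\gamma.$$
By Theorem 3.1 and averaging, the algorithm succeeds on some realization of $K^1$ with probability at most $\gamma<1/10$.

For the second task take $\gamma=1/15$. Then $\lambda_2(P^1)-\lambda_2(P^0)\ge8/15>1/2$, so two correct answers must differ. An algorithm with success probability $2/3$ is correct on both inputs with probability at least $1/3$. By Theorem 3.1, its outputs differ with probability at most $1/15$, a contradiction. Take $c$ to be the smaller of the two values of $\gamma^8$. ∎

**Proof of Proposition 3.4.** Split the indices into two halves. Let $J$ equal 1 within each half and $1/2$ between the halves. For a uniformly random pair $\{a,b\}$ in the first half and small $t>0$, put
$$K=(1-t)J+t(I+e_ae_b^\top+e_be_a^\top).$$
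This matrix satisfies Assumption 1.1, and its entries are at least $1/3$. In the rest of the proof $N$ is fixed and $t\to0$.

The matrix $G$ is within $O(t)$ of a matrix of rank two, so $\tau_2(P)=O(t^2)$. At $t=0$ we have $d_i=d:=3N/4$, $q_j=1$ and $\sum_jK_{ij}^2=5d/6$. For any index $i\notin\{a,b\}$ in the first half,
$$d_a-d_i=t,\qquad\sum_j\frac{K_{aj}^2-K_{ij}^2}{q_j}=2t+O(t^2).$$
Therefore
$$P_{aa}-P_{ii}=\frac{2t}{d^2}-\frac{2t}{d^3}\cdot\frac{5d}6+O(t^2)=\frac t{3d^2}+O(t^2),$$
and the same holds for $b$.

Choose $t$ small in terms of $N$ and $\Gamma$. Then the two largest diagonal entries in the first half of any successful output identify $\{a,b\}$.

Now fix the random bits and run the algorithm on $(1-t)J+tI$. If its budget is $s$, it reads at most $s$ entries and names one pair. On $K$ it can succeed only if $\{a,b\}$ is one of these at most $s+1$ pairs. Hence $(s+1)/\binom{N/2}2\ge3/4$. ∎
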